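\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CC}{\mathcal{C}}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Existence Proof for Relaxed Equilibria of First-Order Non-Convex Mean Field Type Control with Lower Semicontinuous Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Mendico, Wang and Xu for relaxed equilibria of first-order non-convex mean field type control problems, with one correction to its statement. As printed, the theorem is false, and its original proof tacitly takes the Lagrangian to be nonnegative. We show that the printed assumptions give $\varepsilon$-equilibria for every $\varepsilon>0$. They give an exact equilibrium if, in addition, the cost is lower semicontinuous in the control. This holds whenever the negative part of the Lagrangian is $o(|u|^q)$, where $q$ is the exponent in the control constraint. The proof consists of one contraction and one application of Brouwer's theorem, and needs neither Kakutani's theorem nor measurable selections.

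\medskip
\noindent\textbf{Keywords.} Mean field control, relaxed controls, Lagrangian equilibria, Brouwer's theorem.
\end{abstract}

\section{Introduction}

The training of a deep residual network can be modeled as the control of a population of particles, with depth in the role of time. The resulting cost is seldom convex in the control. With this motivation, Mendico, Wang and Xu \cite{MWX} studied a Mean Field type Control (MFC) problem in which each agent minimizes
\[
\int_0^T L(\gamma(t),u(t),m(t))\,dt \qquad\text{subject to}\qquad \dot\gamma(t)=f(\gamma(t),u(t),m(t)).
\]
Here $m(t)$ is the distribution of the population, and no convexity is imposed on $L$. Their main theorem \cite[Theorem 1]{MWX} asserts that a Nash equilibrium exists once the controls are relaxed.

Results of this type are usually obtained by applying Kakutani's theorem to a best response map. This is the method of Averboukh \cite{Av} for compact control sets, of Lacker \cite{La} for possibly degenerate diffusions with coercive costs, and of Cannarsa and Capuani \cite{CC} for state constraints. In \cite{MWX} it requires the compactness of several spaces of curves and measures, the existence of optimal controls, a measurable selection of optimal curves, and two closed graph arguments. For convex state-constrained games with controlled velocity, Gianatti, Mierez and Silva \cite{GMS} recently obtained existence from Brouwer's theorem, through the convergence of an entropy-regularized numerical scheme.

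The proof given here needs none of these steps. Its unknown is the joint law of the initial point and the control, which we call a plan. The set of plans does not depend on $m$. A single contraction produces the trajectories and the population generated by every plan, together with their continuous dependence on the plan. Brouwer's theorem, applied to mixtures of finitely many plans, then gives approximate equilibria, and a one-line limit gives an exact one.

The ingredients are known. Joint laws of types and actions go back to Mas-Colell \cite{MC}; see \cite{Kh,Ba} for general existence theorems in that setting. Plans of relaxed controls, and the process that a plan generates, appear in \cite[Section 5]{Av}, which is the closest earlier work. The contraction is a version with parameters of the usual one for Vlasov equations \cite{Do}. The reduction to Brouwer's theorem is Browder's partition of unity argument \cite{Br}, which is closely related to Fan's minimax inequality \cite{Fa}. What we add is the short argument obtained by combining them, and the lower bound on $L$ that the statement in \cite{MWX} lacks.

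\subsection*{Relaxation method}

We keep the setting of \cite{MWX}; general notation is collected in Appendix \ref{app}. Fix $T,R>0$, exponents $q>p\ge1$, and $m_0\in\PP(\T^d)$. The set of relaxed controls is
\[
\PP_U^R:=\Big\{\mu(dt,du)=dt\,\mu_t(du)\ \Big|\ \mu_t\in\PP(\R^n),\ \int_0^T\!\!\int_{\R^n}|u|^q\,\mu(dt,du)\le R\Big\}.
\]
It is compact and metrizable for narrow convergence. Given $m\in\CC([0,T],\PP(\T^d))$, an agent who starts at $x\in\T^d$ and uses $\mu\in\PP_U^R$ follows the state equation
\begin{equation}\label{state}
\dot\gamma(t)=\int_{\R^n}f(\gamma(t),u,m(t))\,\mu_t(du)\quad\text{for a.e. }t,\qquad \gamma(0)=x,
\end{equation}
and pays
\[
J^m(\gamma,\mu):=\int_0^T\!\!\int_{\R^n}L(\gamma(t),u,m(t))\,\mu(dt,du).
\]

\subsection{Assumptions}

The data are a real function $L$ and a continuous $\R^d$-valued map $f$, both defined on $\T^d\times\R^n\times\PP(\T^d)$. The assumptions of \cite{MWX} are the following, with constants independent of all the variables.
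\begin{itemize}
\item[\bf(L1)] $L(\cdot,\cdot,\nu)$ is $\CC^2$ for each $\nu$.
\item[\bf(L2)] $|L(x,u,\nu_1)-L(x,u,\nu_2)|\le\omega(d_1(\nu_1,\nu_2))$, where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and $\omega(0+)=0$.
\item[\bf(L3)] $|L(x,u,\nu)|\le C_1(1+|u|^q)$.
\item[\bf(L4)] $|\partial_xL(x,u,\nu)|\le C_2(1+|u|^q)$.
\item[\bf(F1)] $|f(x,u,\nu)|\le C(1+|u|^p)$.
\item[\bf(F2)] $|f(x_1,u,\nu)-f(x_2,u,\nu)|\le\Lambda|x_1-x_2|$.
\item[\bf(F3)] $|f(x,u,\nu_1)-f(x,u,\nu_2)|\le\Lambda\,d_1(\nu_1,\nu_2)$.
\end{itemize}
We take $\Lambda>0$. Note that $L$ is jointly continuous by (L1) and (L2). The next condition is not in \cite{MWX}, and we assume it only where indicated.
\begin{itemize}
\item[\bf(L5)] $\displaystyle\liminf_{|u|\to\infty}\ \inf_{x,\nu}\ \frac{L(x,u,\nu)}{|u|^q}\ge0$.
\end{itemize}
It holds if $L$ is bounded below, or if $L\ge-c(1+|u|^s)$ for some $0<s<q$.

\subsection{Main results}

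By (F1), (F2) and Carath\'eodory's theorem, \eqref{state} has a unique absolutely continuous solution $\gamma(\cdot;x,\mu,m)$. Set $K:=C\big(2^{q/p-1}(T+R)\big)^{p/q}$ and $1/r:=1-p/q$. Jensen's inequality and (F1) give $\|\dot\gamma\|_{L^{q/p}}\le K$, so by H\"older's inequality
\begin{equation}\label{holder}
|\gamma(t)-\gamma(s)|\le K|t-s|^{1/r}.
\end{equation}
Let $\M_r$ be the set of maps $m:[0,T]\to\PP(\T^d)$ with $m(0)=m_0$ and $d_1(m(t),m(s))\le K|t-s|^{1/r}$ for all $s,t$. Let $\Gamma_T^R$ be the set of curves $\gamma(\cdot;x,\mu,m)$ with $(x,\mu,m)\in\T^d\times\PP_U^R\times\M_r$. These two sets carry the uniform distances $\hat d_1$ and $\|\cdot\|_\infty$.

\begin{definition}\label{def:adm}
For $m\in\M_r$, the set $\PP_R(m)$ consists of the measures $P\in\PP(\Gamma_T^R\times\PP_U^R)$ such that $e_0\sharp\pi_1\sharp P=m_0$ and $\gamma=\gamma(\cdot;\gamma(0),\mu,m)$ for $P$-a.e.\ $(\gamma,\mu)$. The cost of such a measure is $J(m,P):=\int J^m\,dP$.
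\end{definition}

In \cite[Definition 1.1]{MWX} the state equation is imposed in an integrated form. The two forms are equivalent; see Appendix \ref{app}.

\begin{definition}
Let $\varepsilon\ge0$ and $P\in\PP(\Gamma_T^R\times\PP_U^R)$, and put $m(t):=e_t\sharp\pi_1\sharp P$. We call $P$ a {\bf relaxed MFC $\varepsilon$-equilibrium} for $m_0$ if $m\in\M_r$, $P\in\PP_R(m)$ and
\[
J(m,P)\le J(m,P')+\varepsilon\qquad\text{for all }P'\in\PP_R(m).
\]
When $\varepsilon=0$ we call $P$ a {\bf relaxed MFC equilibrium}, as in \cite[Definition 1.2]{MWX}.
\end{definition}

\begin{theorem}\label{main}
Let (L1)--(L4) and (F1)--(F3) hold.
\begin{enumerate}
\item[(1)] For every $\varepsilon>0$ there is a relaxed MFC $\varepsilon$-equilibrium.
\item[(2)] There is a relaxed MFC equilibrium if (L5) holds or, more generally, if
\begin{equation}\label{lsc}
J^m(\gamma,\cdot)\text{ is lower semicontinuous on }\PP_U^R\quad\forall\, m\in\M_r,\ \gamma\in\Gamma_T^R.
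\end{equation}
\end{enumerate}
\end{theorem}

The statement of \cite[Theorem 1]{MWX} contains neither (L5) nor \eqref{lsc}. Its proof does rely on \eqref{lsc}, which is claimed in \cite[Lemma 2.4(2)]{MWX}. That lemma is derived from the inequality $L\ge L/(1+\varepsilon|u|^q)$, which requires $L\ge0$. Theorem \ref{main} thus covers every case in which that lemma is true. The statement with no added hypothesis is false: there is no equilibrium for $q=2$, $f\equiv0$ and $L=-|u|^4/(1+|u|^2)$ (Example \ref{ex}). In fact, every Lagrangian that violates (L5) is a counterexample up to a term of lower order.

\begin{theorem}\label{sharp}
Let $f\equiv0$, and let $L$ satisfy (L1)--(L4) but not (L5). Then there are $x_0\in\T^d$ and a smooth function $h(u)=o(|u|^q)$, as $|u|\to\infty$, such that $L+h$ satisfies (L1)--(L4) and has no relaxed MFC equilibrium for $m_0=\delta_{x_0}$.
\end{theorem}

\medskip
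\noindent{\bf Structure of this paper.} Section \ref{sec:ex} contains the proof of Theorem \ref{main}. Section \ref{sec:non} contains the counterexamples, which play no part in that proof. Appendix \ref{app} lists notation and standard facts from measure theory.

\section{Existence of relaxed MFC equilibria}\label{sec:ex}

Throughout this section, (L1)--(L4) and (F1)--(F3) are in force.

\subsection{Proof of the continuity properties}

The first lemma serves for both the dynamics and the cost.

\begin{lemma}\label{lem:int}
Let $Y$ be a compact metric space, and let $g:Y\times[0,T]\times\R^n\to\R$ be continuous with $|g|\le c(1+|u|^q)$. Then
\[
I(y,t,\mu):=\int_0^t\!\!\int_{\R^n}g(y,s,u)\,\mu(ds,du)
\]
is a Borel function on $Y\times[0,T]\times\PP_U^R$. It is lower semicontinuous if $g^-=o(|u|^q)$, and continuous if $g=o(|u|^q)$, in both cases as $|u|\to\infty$ uniformly in $(y,s)$.
\end{lemma}

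\begin{proof}
Let $\chi_k:\R^n\to[0,1]$ be continuous, compactly supported and equal to $1$ on $\{|u|\le k\}$. Define $I_k$ like $I$, with $\chi_kg$ in place of $g$. Since $\chi_kg$ is bounded and uniformly continuous, $I_k$ is continuous in $(y,t)$ uniformly in $\mu$. It is also continuous in $\mu$, because $\{t\}\times\R^n$ is null for every relaxed control. Hence $I_k$ is continuous. By dominated convergence $I_k\to I$ pointwise, so $I$ is Borel.

If $g^-=o(|u|^q)$, there are $\varepsilon_k\downarrow0$ with $g\ge-\varepsilon_k|u|^q$ for $|u|\ge k$. Then $I\ge I_k-\varepsilon_kR$, so $I=\sup_k(I_k-\varepsilon_kR)$ is lower semicontinuous. For the last claim, apply this to $g$ and $-g$.
\end{proof}

Integrating (L2)--(L4) gives $|J^m|\le C_1(T+R)$ and
\begin{equation}\label{cost}
|J^{m^1}(\gamma_1,\mu)-J^{m^2}(\gamma_2,\mu)|\le C_2(T+R)\|\gamma_1-\gamma_2\|_\infty+T\omega\big(\hat d_1(m^1,m^2)\big).
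\end{equation}
By Lemma \ref{lem:int}, with $Y$ a point, $J^m(\gamma,\cdot)$ is Borel, and (L5) implies \eqref{lsc}. Since \eqref{cost} is uniform in $\mu$, the function $J^m$ is jointly Borel, and it is jointly lower semicontinuous under \eqref{lsc}.

\medskip

Write $z=(x,\mu)$ for a point of $Z:=\T^d\times\PP_U^R$, and define the set of \emph{plans} by
\[
\QQ:=\{Q\in\PP(Z)\mid\pi_1\sharp Q=m_0\}.
\]
This set is nonempty, convex, compact and metrizable.

\begin{lemma}\label{lem:flow}
To each $Q\in\QQ$ one can associate $m^Q\in\M_r$ in such a way that, with $\gamma_z^Q:=\gamma(\cdot;x,\mu,m^Q)$,
\begin{enumerate}
\item[(1)] $m^Q(t)$ is the image of $Q$ under $z\mapsto\gamma_z^Q(t)$, for every $t\in[0,T]$;
\item[(2)] $(z,Q)\mapsto(\gamma_z^Q,m^Q)$ is uniformly continuous from $Z\times\QQ$ to $\Gamma_T^R\times\M_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the Banach space of continuous maps $\xi:[0,T]\times Z\times\QQ\to\R^d$, with the norm $\|\xi\|:=\sup e^{-4\Lambda t}|\xi(t,z,Q)|$. For $\xi\in B$ put
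\[
X_\xi(t,z,Q):=x+\xi(t,z,Q)\in\T^d,\qquad m_\xi(t,Q):=X_\xi(t,\cdot,Q)\sharp Q.
\]
The map $X_\xi$ is uniformly continuous, as its domain is compact. Hence $\int\varphi(X_\xi(t,z,Q))\,Q(dz)$ is continuous in $(t,Q)$ for each $\varphi\in\CC(\T^d)$; that is, $m_\xi$ is continuous. Define
\[
S\xi(t,z,Q):=\int_0^t\!\!\int_{\R^n}f\big(X_\xi(s,z,Q),u,m_\xi(s,Q)\big)\,\mu(ds,du).
\]
Since $p<q$, (F1) and Lemma \ref{lem:int}, with $Y=Z\times\QQ$, show that $S\xi\in B$. At time $s$, both $|X_\xi-X_{\xi'}|$ and $d_1(m_\xi,m_{\xi'})$ are at most $e^{4\Lambda s}\|\xi-\xi'\|$. So (F2) and (F3) give
\[
|S\xi-S\xi'|(t,z,Q)\le2\Lambda\|\xi-\xi'\|\int_0^te^{4\Lambda s}\,ds\le\tfrac12e^{4\Lambda t}\|\xi-\xi'\|.
\]
Thus $S$ is a contraction. Let $\xi$ be its fixed point, and set $m^Q:=m_\xi(\cdot,Q)$. The identity $\xi=S\xi$ says that $X_\xi(\cdot,z,Q)=\gamma(\cdot;x,\mu,m^Q)$, which gives (1). By (1) and \eqref{holder}, $m^Q\in\M_r$. Finally, (2) is the uniform continuity of $X_\xi$ and $m_\xi$.
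\end{proof}

\subsection{Proof of the existence of relaxed MFC equilibria}

\begin{proof}[Proof of Theorem \ref{main}]
For $Q\in\QQ$, let $\Psi_Q(z):=(\gamma_z^Q,\mu)$. Then
\[
\PP_R(m^Q)=\{\Psi_Q\sharp Q'\mid Q'\in\QQ\}.
\]
Indeed, each $\Psi_Q\sharp Q'$ satisfies Definition \ref{def:adm}. Conversely, $P\in\PP_R(m^Q)$ equals $\Psi_Q\sharp Q'$, where $Q'$ is the law of $(\gamma(0),\mu)$ under $P$. Set
\[
G(Q,Q'):=J(m^Q,\Psi_Q\sharp Q')=\int_ZJ^{m^Q}(\gamma_z^Q,\mu)\,Q'(dz),\qquad V(Q):=\inf_{Q'\in\QQ}G(Q,Q').
\]
By Lemma \ref{lem:flow}(1), $e_t\sharp\pi_1\sharp(\Psi_Q\sharp Q)=m^Q(t)$. Hence $\Psi_Q\sharp Q$ is a relaxed MFC $\varepsilon$-equilibrium as soon as
\begin{equation}\label{goal}
G(Q,Q)\le V(Q)+\varepsilon.
\end{equation}
The function $G$ is bounded, and it is affine in $Q'$. By \eqref{cost} and Lemma \ref{lem:flow}(2), the functions $G(\cdot,Q')$, $Q'\in\QQ$, are equicontinuous. In particular, $V$ is continuous.

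\medskip
(1) Let $\varepsilon>0$. The open sets $\{Q\mid G(Q,Q')<V(Q)+\varepsilon\}$, indexed by $Q'$, cover the compact set $\QQ$. So there are plans $Q_1,\dots,Q_N$ for which the continuous functions
\[
w_j(Q):=\big(V(Q)+\varepsilon-G(Q,Q_j)\big)^+,\qquad j=1,\dots,N,
\]
have no common zero. For $\lambda$ in the simplex $\Delta:=\{\lambda\in[0,1]^N\mid\sum_j\lambda_j=1\}$, put $Q_\lambda:=\sum_j\lambda_jQ_j$. By Brouwer's theorem there is $\lambda\in\Delta$ with
\[
\lambda_j=\frac{w_j(Q_\lambda)}{\sum_kw_k(Q_\lambda)},\qquad j=1,\dots,N.
\]
Thus $G(Q_\lambda,Q_j)<V(Q_\lambda)+\varepsilon$ whenever $\lambda_j>0$. Averaging with the weights $\lambda_j$ gives \eqref{goal} for $Q=Q_\lambda$.

\medskip
(2) Assume \eqref{lsc}, which we have seen to follow from (L5). By the proof of (1), there are plans $Q^i$ with $G(Q^i,Q^i)\le V(Q^i)+1/i$. Along a subsequence, $Q^i\to Q\in\QQ$. The function $J^{m^Q}\circ\Psi_Q$ is bounded and lower semicontinuous on $Z$, so $G(Q,\cdot)$ is lower semicontinuous on $\QQ$. Together with equicontinuity, this yields
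\[
G(Q,Q)\le\liminf_{i\to\infty}G(Q,Q^i)=\liminf_{i\to\infty}G(Q^i,Q^i)\le\lim_{i\to\infty}V(Q^i)=V(Q).
\]
This is \eqref{goal} with $\varepsilon=0$.
\end{proof}

\section{Non-existence of relaxed MFC equilibria}\label{sec:non}

When (L5) fails, an agent can profit from spending its budget $R$ on ever larger controls with ever smaller weights. That profit is lost in the narrow limit.

\begin{example}\label{ex}
Let $p=1$, $q=2$, $f\equiv0$ and
\[
L(u)=-\frac{|u|^4}{1+|u|^2}=-|u|^2+\frac{|u|^2}{1+|u|^2}.
\]
Then (L1)--(L4) and (F1)--(F3) hold. A control carried by $\{u=0\}$ costs $0$, and any other $\mu\in\PP_U^R$ costs strictly more than $-\int|u|^2d\mu\ge-R$. So $J(m,P)>-R$ for all $P\in\PP_R(m)$. On the other hand, for large $|v|$ the control $\mu_t=(1-\theta)\delta_0+\theta\delta_v$, with $\theta=R/(T|v|^2)$, belongs to $\PP_U^R$. Its cost is $-R|v|^2/(1+|v|^2)$, which tends to $-R$. Hence $J(m,\cdot)$ never attains its infimum, and there is no relaxed MFC equilibrium for any $m_0$.
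\end{example}

\begin{proof}[Proof of Theorem \ref{sharp}]
Since (L5) fails, there are $b>0$, $x_k\to x_0$, $|u_k|\to\infty$ and $\nu_k$ such that $L(x_k,u_k,\nu_k)\le-b|u_k|^q$. Put $\ell(u):=L(x_0,u,\delta_{x_0})$. By (L2) and (L4), $\ell(u_k)\le(-b+o(1))|u_k|^q$. Together with (L3), this gives
\[
a:=-\liminf_{|u|\to\infty}\ell(u)/|u|^q\in(0,\infty).
\]
Let $g_0(u):=\ell(u)+a|u|^q$ and $\rho:=(R/T)^{1/q}$. The continuous function
\[
h_0(u):=\big(g_0(0)-g_0(u)\big)^++\min\{1,|u|/\rho\}
\]
is $o(|u|^q)$. Choose a smooth $h$ with $|h-h_0|<1/2$ on $\R^n$. Then $h=o(|u|^q)$, and $L+h$ satisfies (L1)--(L4). The function $g:=g_0+h$ satisfies $g(0)<g_0(0)+1/2<g(u)$ for $|u|\ge\rho$. So $g$ has a minimum point $u_*$, and all its minimum points lie in $\{|u|<\rho\}$.

As $f\equiv0$ and $m_0=\delta_{x_0}$, all agents stay at $x_0$, and an equilibrium must have $m\equiv\delta_{x_0}$. For this $m$ and the Lagrangian $L+h$, the cost of $\mu\in\PP_U^R$ is
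\[
\int g\,d\mu-a\int|u|^q\,d\mu>Tg(u_*)-aR.
\]
The inequality is strict because equality would force both $|u|<\rho$ $\mu$-a.e.\ and $\int|u|^qd\mu=R=T\rho^q$.

Now choose $v_k$ with $\rho<|v_k|\to\infty$ and $g(v_k)/|v_k|^q\to0$, and let
\[
\mu^k_t:=(1-\theta_k)\delta_{u_*}+\theta_k\delta_{v_k},\qquad\theta_k:=\frac{\rho^q-|u_*|^q}{|v_k|^q-|u_*|^q}.
\]
Then $\int|u|^qd\mu^k=R$ and $\int g\,d\mu^k\to Tg(u_*)$. So the infimum of $J(m,\cdot)$ on $\PP_R(m)$ is $Tg(u_*)-aR$, and it is not attained.
\end{proof}

\begin{remark}
A plan lets agents with the same initial point use different controls. This freedom is needed even for convex data. Take $d=n=p=1$, $q=2$, $f=u$, $m_0=\delta_0$ and
\[
L(x,u,\nu)=\int_{\T}\cos\big(2\pi(x-y)\big)\,\nu(dy).
\]
Then (L1)--(L5) and (F1)--(F3) hold, as does the convexity condition of \cite[Theorem 2]{MWX}. If the whole population follows one curve, that curve costs $T$, while every other admissible curve from $0$ costs less. So no equilibrium assigns a single control to each initial point. The further assertion \cite[Theorem 2(2)]{MWX}, that such strict equilibria exist, therefore also needs additional hypotheses. We do not pursue it here.
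\end{remark}

\appendix
\section{Notations and measure theory}\label{app}

We write $\PP(X)$ for the Borel probability measures on $X$ with the narrow topology, $\sharp$ for push-forward, $\pi_1$ for the first projection, and $e_t(\gamma)=\gamma(t)$. Also, $a^\pm=\max\{\pm a,0\}$, and $|x-y|$ is the distance on $\T^d=\R^d/\mathbb{Z}^d$. The Kantorovich--Rubinstein distance is $d_1$, and $\hat d_1(m^1,m^2)=\sup_td_1(m^1(t),m^2(t))$.

We use the following standard facts; see \cite[Sections 5.1, 5.3 and 7.1]{AGS}.
\begin{itemize}
\item If $X$ is a compact metric space, then $\PP(X)$ is compact and metrized by $d_1$. For Borel maps $F_1,F_2$ into $X$, one has $d_1(F_1\sharp Q,F_2\sharp Q)\le\int\operatorname{dist}(F_1,F_2)\,dQ$.

\item Let $\sigma_i\to\sigma$ narrowly, and let $\varphi$ be bounded and Borel. If $\varphi$ is lower semicontinuous, then $\int\varphi\,d\sigma\le\liminf_i\int\varphi\,d\sigma_i$. If $\varphi$ is continuous at $\sigma$-almost every point, then $\int\varphi\,d\sigma_i\to\int\varphi\,d\sigma$.

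\item By disintegration, $\PP_U^R$ is the set of measures on $[0,T]\times\R^n$ with Lebesgue first marginal and $\int|u|^qd\mu\le R$. Both conditions pass to narrow limits, and the second gives tightness. So $\PP_U^R$ is compact by Prokhorov's theorem. Since $q>1$, first moments are uniformly integrable on $\PP_U^R$. Its narrow topology is therefore that of the metric $d_1(\mu^1/T,\mu^2/T)$ used in \cite{MWX}.
\end{itemize}

Finally, we compare Definition \ref{def:adm} with \cite[Definition 1.1]{MWX}. The latter imposes the state equation by asking that, for each $t$, the bounded Borel function
\[
D_t(\gamma,\mu):=\gamma(t)-\gamma(0)-\int_0^t\!\!\int_{\R^n}f(\gamma(s),u,m(s))\,\mu(ds,du)
\]
have zero $P$-integral over every open set. Here $\gamma(t)-\gamma(0)$ is the increment of a lift of $\gamma$ to $\R^d$. A finite signed Borel measure that vanishes on all open sets is zero, so the condition means that $D_t=0$ $P$-a.e.\ for each $t$. Since $D_t$ is continuous in $t$, rational times suffice. The condition is therefore equivalent to $\gamma=\gamma(\cdot;\gamma(0),\mu,m)$ for $P$-a.e.\ $(\gamma,\mu)$.

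\end{document}
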